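# Power-Law and Arbitrarily Slow Mean-Square Convergence in the Heterogeneous Deffuant–Weisbuch Model with Weighting Factor Below 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Opinions in the heterogeneous Deffuant–Weisbuch (DW) model on $[0,1]$ converge almost surely. When the weighting factor $\mu$ is at least $1/2$, the mean-square error is known to decay exponentially from every initial state. We ask how it decays from a fixed initial state when $\mu<1/2$, and find that the answer depends on the arithmetic of the data.

For every $\mu<1/2$ we give a system of four agents whose error has exact order $t^{-1/2}$, and systems of $6k$ agents whose error is at least of order $t^{-1/2^k}$. Their data can be taken rational if $\mu$ is rational. Conversely, if $\mu$, the confidence bounds and the initial opinions are algebraic, the error decays at least polynomially. For $n$ agents with arbitrary positive bounds, the decay is exponential outside a set of initial states of Hausdorff dimension at most $n-1$. Yet for $n\ge5$ and suitable bounds, any prescribed rate fails on a residual subset of an open set of initial states.

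## 1 Introduction

Models of opinion dynamics describe how repeated exchanges between individuals produce agreement or lasting disagreement. In the averaging model of DeGroot (1974), the pattern of influence is fixed. In *bounded confidence* models, an individual responds only to opinions close to its own. The standard examples are the pairwise, randomized DW model (Deffuant et al., 2000) and the synchronous Hegselmann–Krause (HK) model (Hegselmann and Krause, 2002). Proskurnikov and Tempo (2018) survey both.

With equal confidence bounds the DW model converges (Lorenz, 2005; Gómez-Serrano et al., 2012). Unequal bounds were long studied by simulation (Weisbuch et al., 2002; Lorenz, 2010). Chen et al. (2020) proved that for $\mu\ge1/2$ the heterogeneous model converges almost surely, and exponentially in mean square. They also identified the obstacle for $\mu<1/2$: two agents then approach their midpoint without ever passing it, so one of them may remain just out of reach of a third agent.

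Chen et al. (2024) extended almost sure convergence to all weighting factors. They further showed that, for $\mu<1/2$ and suitable bounds, the supremum of the convergence time over all initial states is infinite. This excludes a rate that is uniform in the initial state. It leaves open the possibility that every single initial state has an exponential rate, with its own constants.

Related effects are known for HK models. Parasnis et al. (2019) obtain unbounded merging times on graphs, again by varying the initial state. In heterogeneous HK models, limit opinions exactly one confidence bound apart can keep the interaction graph from freezing (Hegarty et al., 2026), and convergence itself can fail (Etesami and Touri, 2026).

This paper fixes $\mu<1/2$ and the initial state, and asks for the mean-square rate. We show that it need not be exponential. Two pairs whose means are exactly one confidence bound apart may have to wait for a random walk to hit a level before they interact. This gives the rate $t^{-1/2}$, and chaining such waits gives arbitrarily small exponents. For algebraic data we prove that nothing slower than a power law can occur. For real data, almost every initial state has an exponential rate, while in suitable systems with at least five agents no rate at all holds for every initial state.

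Section 2 states the results, Section 3 proves them, and Section 4 concludes. Two longer arguments are placed in the appendices.

## 2 The heterogeneous DW model and the main results

There are $n\ge3$ agents, indexed by $V=\{1,\dots,n\}$. Agent $i$ has an opinion $x_i(t)\in[0,1]$ and a confidence bound $r_i>0$. We say that $i$ *sees* $j$ if $|x_i-x_j|\le r_i$. At each time $t=0,1,\dots$ one pair $\{i,j\}$ is drawn uniformly, independently of the past. Agent $i$ updates by
$$x_i(t+1)=x_i(t)+\mu\,\mathbb 1_{\{|x_j(t)-x_i(t)|\le r_i\}}\,(x_j(t)-x_i(t)),\tag{1}$$
agent $j$ updates by the same rule with $i$ and $j$ exchanged, and nobody else moves. The selected pair *interacts* if at least one member sees the other.

**Throughout the paper, $\mu\in(0,1/2)$.** We write
$$\lambda=1-\mu,\qquad q=1-2\mu,\qquad p=\frac{2}{n(n-1)},\qquad r_{\min}=\min_i r_i .$$
By Theorem 1 of Chen et al. (2024), from every initial state $x(t)$ converges almost surely (a.s.) to a random vector $x^*$. For a deterministic initial state $x(0)=x$, set
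$$\mathrm{Err}_x(t)=\mathbb E\|x(t)-x^*\|^2,$$
where $\|\cdot\|$ is the Euclidean norm.

**Theorem 1 (An exact power law).** *Let $n=4$, $r=(\frac12,\frac14,\frac14,\frac14)$, $0<w\le\mu/100$, and*
$$x=\left(\tfrac14-2w,\ \tfrac14+2w,\ \tfrac34-w,\ \tfrac34+w\right).$$
*There are $c,C>0$ such that $c\,t^{-1/2}\le\mathrm{Err}_x(t)\le C\,t^{-1/2}$ for all $t\ge1$.*

**Theorem 2 (Arbitrarily small exponents).** *Let $k\ge1$ and $n\ge6k$. There are confidence bounds and an initial state $x$, all with entries in the field $\mathbb Q(\mu)$, and a constant $c>0$ such that $\mathrm{Err}_x(t)\ge c\,t^{-1/2^k}$ for all large $t$.*

The next two theorems are upper bounds. They hold for any number of agents.

**Theorem 3 (Polynomial rate for algebraic data).** *Suppose that $\mu,r_1,\dots,r_n$ are algebraic numbers. There is $\alpha=\alpha(n,\mu,r)>0$ such that $\mathrm{Err}_x(t)=O(t^{-\alpha})$ for every $x\in[0,1]^n$ with algebraic entries. The implied constant may depend on $x$.*

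**Theorem 4 (Exponential rate outside a thin set).** *For any positive confidence bounds there is a set $\mathcal E\subset[0,1]^n$ of Hausdorff dimension at most $n-1$ with the following property. For each $x\in[0,1]^n\setminus\mathcal E$ there are $c,C>0$ such that $\mathrm{Err}_x(t)\le Ce^{-ct}$ for all $t$.*

The arithmetic hypothesis of Theorem 3 cannot be dropped.

**Theorem 5 (Arbitrarily slow convergence from a fixed state).** *Let $n\ge5$. There are confidence bounds and a nonempty open set $U\subset[0,1]^n$ such that, for every positive sequence $\varphi(t)\to0$, the set*
$$\Big\{x\in U:\ \limsup_{t\to\infty}\mathrm{Err}_x(t)/\varphi(t)=\infty\Big\}$$
*contains a dense $G_\delta$ subset of $U$.*

**Corollary 6 (Infinite expected convergence time).** *In the system of Theorem 1, the time $\min\{t:\|x(t)-x^*\|<\mu/64\}$ has infinite mean.*

**Remark 7.** The lower bound of Theorem 1 persists for all nearby states with $x_3+x_4-x_1-x_2=1$, so the dimension $n-1$ in Theorem 4 is attained in that system. Theorem 2 shows that the exponent in Theorem 3 must be allowed to be exponentially small in $n$.

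## 3 Proofs of the main results

For the upper bounds we steer the system into one of three simple types of states (Lemma 12). Only one type can cause a long wait. Every such wait ends with a *boundary jump*, and the number of boundary jumps is deterministically bounded (Lemma 10). The arithmetic of the data then controls the length of each wait (Lemmas 13 and 14).

The passage from random selection to control design is due to Chen (2017) and was applied to this model by Chen et al. (2020, 2024). In the study of flocking, Chazelle (2014) used the arithmetic complexity of the state to bound waiting times, and nested exact cancellations to prolong them. Theorems 3 and 2 use the same two general ideas.

Below, $c$ and $C$ are positive constants that may change from line to line. "Bounded" means bounded in terms of $n,\mu,r$ only. Let $\varepsilon$ be the minimum of $\mu r_{\min}/8$ and all nonzero numbers $|r_i-r_j|/2$.

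### 3.1 Subsystems and the DW-control system

For nonempty $G\subseteq V$, the *$G$-system* has state $y\in[0,1]^G$. It applies (1) when the selected pair lies in $G$, and otherwise does nothing. Put $R=\max_{i\in G}r_i$, and call $i\in G$ a *top agent* if $r_i=R$. The diameter of a set of agents is the diameter of their opinions.

A *control* is a prescribed finite sequence of pairs. A given control of length $L$ is followed with probability $p^L$. As in Chen et al. (2020), this gives the next lemma.

**Lemma 8 (From controls to probabilities).** *If from every reachable state some control of length at most $L$ produces a given event, then the probability that the event has not occurred within $t$ steps is at most $(1-p^L)^{\lfloor t/L\rfloor}$.*

A set $A$ performs *free gossip* if both members of every selected pair in $A$ update, regardless of their bounds, and all other pairs have no effect on $A$.

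A trajectory of the $G$-system is *settled at time $s$* if $G$ can be partitioned into classes that have diameter at most $r_{\min}$ at time $s$ and never interact with one another from time $s$ on. Each class then performs free gossip, and the trajectory is settled at all later times. Let $\sigma\le\infty$ be the first such $s$. It need not be a stopping time.

**Lemma 9 (Convergence after settling).** *On $\{\sigma\le s\}$, a.s. each opinion converges to the mean of its class at time $s$. If $y^*$ is the limit, then $\|y(t)-y^*\|$ is nonincreasing for $t\ge s$, and*
$$\mathbb E\big[\|y(s+t)-y^*\|^2\,\mathbb 1_{\{\sigma\le s\}}\big]\le Ce^{-ct}.$$

*Proof.* We use the standard gossip estimate (Boyd et al., 2006). Free gossip on $A$ preserves the mean. Let $u$ be the vector of deviations from it. Selecting $\{i,j\}\subseteq A$ lowers $\|u\|^2$ by $2\mu\lambda(u_i-u_j)^2$, and $\sum_{i<j}(u_i-u_j)^2=|A|\,\|u\|^2$. Hence $\mathbb E\|u(t)\|^2\le n(1-4\mu\lambda p)^t$.

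For every $A\subseteq G$, run free gossip on $A$ from $y(s)$ with the actual pair sequence. On $\{\sigma\le s\}$ the squared error is at most the sum of the squared deviations of these processes, of which there are at most $2^n$. $\square$

Taking $G=V$ gives
$$\mathrm{Err}_x(t)\le n\,\mathbb P(\sigma>t/2)+Ce^{-ct}.\tag{2}$$

### 3.2 Boundary jumps and their properties

A step of the $G$-system is a *left jump* if an agent within $\varepsilon$ of $\min y$ moves toward an agent at distance at least $r_{\min}/2$. *Right jumps* are defined in the same way with $\max y$. Both are called *boundary jumps*. Let
$$\Phi_z(y)=\sum_{i\in G}(z-y_i)_+ .$$
With equal bounds, the sum of any convex function of the opinions is nonincreasing. With unequal bounds, this survives for $\Phi_z$ when $z$ is close to the smallest opinion.

**Lemma 10 (Boundary jumps are few and irreversible).** *The following hold for every pair sequence.*

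1. *If $z\le\min y(s)+r_{\min}/2$, then $\Phi_z(y(t))$ is nonincreasing for $t\ge s$. The mirror statement holds at the maximum.*
2. *There are at most $J=6n(1+\lfloor1/\varepsilon\rfloor)$ boundary jumps.*
3. *If the trajectory converges to $y^*$ and a boundary jump occurs at some time $t'\ge t$, then $\|y(t)-y^*\|\ge\varepsilon/\sqrt n$.*

*Proof.* The minimum never decreases. A step in which both agents move cannot increase $\Phi_z$, by convexity. Neither can a single move to the right. If only one agent moves and it moves left, its distance to the partner exceeded $r_{\min}$. It ends more than $\lambda r_{\min}>r_{\min}/2$ to the right of the partner, and hence to the right of $z$. This proves 1.

Consider a left jump made while $z-3\varepsilon\le\min y\le z-2\varepsilon$. The jumping agent starts at or below $z-\varepsilon$ and moves right by at least $\mu r_{\min}/2\ge\varepsilon$. Its partner ends at least $\lambda r_{\min}/2\ge3\varepsilon$ above the old minimum, and so contributes nothing to $\Phi_z$. Thus $\Phi_z$ drops by at least $\varepsilon$.

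While $\min y\in[j\varepsilon,(j+1)\varepsilon)$, take $z=(j+3)\varepsilon$. Then $\Phi_z\le3n\varepsilon$, so at most $3n$ left jumps occur in this period. Summing over $j$ and over both ends proves 2.

For 3, suppose that the jump is a left jump. If $\min y(t')>\min y(t)+\varepsilon$, the agent with the smallest opinion at time $t$ is more than $\varepsilon$ from its limit. Otherwise take $z=\min y(t)+3\varepsilon$. Then $\Phi_z(y(t))-\Phi_z(y^*)\ge\varepsilon$, and $\Phi_z$ is $\sqrt n$-Lipschitz. $\square$

### 3.3 Design of control algorithms

Suppose that $r_i\ge r_j$ and that $i$ sees $j$ at distance $d>0$. In a *visit* of $i$ to $j$, we select $\{i,j\}$ repeatedly until $j$ has moved once. Each earlier step multiplies the distance by $\lambda$, so a visit has bounded length. Its last step starts at a distance $d'\ge\min\{d,\lambda r_j\}$. Afterwards both agents lie between their two original opinions, at distance at least $\mu d'$ from each.

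Visits come from Chen et al. (2020). The next lemma is a scalar variant of the merging lemma of Chen et al. (2024, Lemma 4).

**Lemma 11 (Contraction).** *Let $\kappa=\mu r_{\min}/(4R)$. Let $S\subseteq G$ have diameter $D\in(0,R+2\varepsilon]$ and contain a top agent $i$. Suppose that $i$ sees a member of $S$ at distance at least $D/4$, which is automatic if $D\le R$. Then a bounded control inside $S$ reduces the diameter to at most $(1-\kappa)D$. Moreover, $(1-\kappa)D\le R$.*

*Proof.* The last claim follows from $2\varepsilon\le\kappa R$. Let $[a,b]$ be the initial convex hull of the opinions in $S$. Call $[a+\kappa D,b-\kappa D]$ the core, and the two remaining intervals the ends. Since $\mu\min\{D/4,\lambda r_{\min}\}\ge\kappa D$, a visit from distance at least $D/4$ leaves both agents in the core.

Make one such visit, using the hypothesis. From the core, $i$ sees all of $[a,b]$. As long as both ends are occupied, the end farther from $i$ contains an agent at distance at least $D/2-\kappa D\ge D/4$, and we let $i$ visit it. After at most $n$ visits one end is empty. $\square$

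We call a state of the $G$-system

- *tight* if $G$ has diameter at most $\varepsilon$;
- *split* if two consecutive opinions differ by more than $R$;
- *stalled* if $G$ is partitioned into two or three blocks, ordered from left to right with gaps larger than $R-\varepsilon$, and every block that contains a top agent is leftmost or rightmost and has diameter at most $\varepsilon$.

**Lemma 12 (Reduction to three types).** *From every state, a bounded control reaches a tight, split or stalled state.*

*Proof.* We maintain a partition of $G$ into clusters of diameter at most $\varepsilon$, starting from singletons. Suppose that a top agent $i$ sees an agent $j$ of another cluster. The union of the two clusters has diameter $D\le|y_i-y_j|+2\varepsilon\le R+2\varepsilon$, and if $D>R$ then $|y_i-y_j|\ge D/4$. Boundedly many applications of Lemma 11 therefore merge them into one cluster. There are at most $n-1$ merges.

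Suppose that no merge is available. If there is only one cluster, the state is tight. Otherwise every top agent is more than $R$ from all agents outside its cluster. If, for every top agent, these outsiders all lie on one side of it, the state is stalled. The blocks are the clusters containing top agents, together with the set of remaining agents if there are any.

It remains to treat a top agent $i$, in a cluster $A$ of diameter $D$, that has outsiders on both sides. Let $a<y_i<b$ be the nearest outside opinions, so that $y_i\in W:=(a+R,b-R)$. If $D=0$, the state is split. Otherwise select $i$ together with the member of $A$ farthest from it, which moves $i$ by at least $\mu D/2$. Then contract $A$ to diameter at most $\mu D/2$ by Lemma 11.

If $y_i$ leaves $W$ at some step, $i$ sees an outsider, and we stop and merge. If it does not, the open interval $W$ has length greater than $\mu D/2$. The opinions of $A$ then cannot reach both endpoints of $W$. Hence one of the two gaps next to $A$ exceeds $R$, and the state is split. $\square$

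### 3.4 Estimate of the settling time

We first treat two groups at exactly the critical distance.

**Lemma 13 (Critical gaps).** *Let two disjoint sets $A,B\subset G$ perform free gossip, with all opinions of $A$ below all opinions of $B$. Suppose that their means differ by exactly $R$ and that $A\cup B$ contains a top agent. Let $H\ge1$, and suppose that each set's initial vector of deviations from its mean is zero or has norm at least $e^{-H}$. Let $T$ be the first time at which the selected pair has one member in each set, contains a top agent, and has distance at most $R$. Then*
$$\mathbb P(2H^7<T<\infty)\le C/H,$$
*where $C$ depends only on $n$ and $\mu$.*

The proof uses products of random matrices and is given in Appendix A.

Every step multiplies the state by a matrix from a finite set $\mathcal M$, which consists of the identity and the one-sided and two-sided updates of each pair. Fix $x\in[0,1]^n$ and define
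$$X_h=\{M_h\cdots M_1x:\ M_1,\dots,M_h\in\mathcal M\},$$
$$\mathcal D_h=\{\bar y_B-\bar y_A-r_i:\ y\in X_h,\ \emptyset\ne A,B\subseteq V,\ i\in V\},$$
where $\bar y_A$ is the mean of $y$ over $A$. The sets $X_h$ increase with $h$. A state of a subsystem has *height $h$* if it is the restriction of a vector in $X_h$. For $K,h_0\ge1$, consider two conditions on $x$.

- **(D1)** For all $h\ge h_0$, every element of $\mathcal D_h$ has modulus at least $e^{-Kh}$.
- **(D2)** For all $h\ge h_0$, every *nonzero* element of $\mathcal D_h\cup\{y_i-y_j:y\in X_h,\ i,j\in V\}$ has modulus at least $e^{-Kh}$.

**Lemma 14 (Tail of the settling time).** *For every $G$, every $h\ge h_0$ and every initial state of height $h$,*
$$\mathbb P(\sigma>Ch)\le Ce^{-h}\ \text{ under (D1)},\qquad \mathbb P(\sigma>Ch^m)\le C/h\ \text{ under (D2)}.$$
*Here $m$ depends only on $n,\mu,r$, and $C$ depends only on these and $K$.*

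*Proof.* We treat both cases together. Under (D1), let $\eta(h)=e^{-h}$, and call a function $F(h)=Ch$ a *budget*. Under (D2), let $\eta(h)=1/h$, and call $F(h)=Ch^m$ a budget. In both cases $C$ and $m$ are positive integers with the stated dependence. Sums and compositions of budgets are bounded by budgets. An event is *negligible* if its probability is at most $C\eta(h)$.

We show by induction on $|G|$ that $\{\sigma>F(h)\}$ is negligible for some budget $F$. The case $|G|=1$ is trivial.

*Step 1: tight and split states.* From a tight state, $\sigma=0$. From a split state the two sides never interact, and the induction hypothesis applies to each.

*Step 2: stalled states.* Let $T$ be the time of the first interaction between different blocks. Let $\tilde y$ be the process in which the blocks run as separate subsystems with the same pair sequence. Then $y=\tilde y$ up to time $T$, and $\tilde y(t)$ has height $h+t$.

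In $\tilde y$ the convex hull of each block can only shrink. Agents other than top agents have bounds at most $R-2\varepsilon$, so they never see another block. Top agents stay within $\varepsilon$ of an extreme opinion. Consequently, if $T<\infty$, the step at time $T$ is a boundary jump.

By induction there is a budget $s=F_0(h)$ such that, outside a negligible event, all blocks of $\tilde y$ are settled at time $s$. If this holds and $T=\infty$, then $\sigma\le s$. We claim that $\{F_1(h)<T<\infty\}$ is negligible for some budget $F_1$.

Put $\delta=e^{-K(h+s)}$, $s_1=s+C(h+s)$ and $s_2=s_1+Ch$, with $C$ large. By Lemma 9 and Markov's inequality, outside a negligible event the following all hold:

- all blocks of $\tilde y$ are settled at time $s$;
- $\|\tilde y(t)-\tilde y^*\|<\delta/2$ for all $t\ge s_1$;
- every pair is selected during $[s_1,s_2)$.

Suppose in addition that $s_2\le T<\infty$. Let $\{i,j\}$ be the pair selected at time $T$, and let $g=|\tilde y_i^*-\tilde y_j^*|$. The limits are class means at time $s$, so $g-R\in\mathcal D_{h+s}$. If $g\ne R$, then $|g-R|\ge\delta$, and from time $s_1$ on the distance between $i$ and $j$ lies on the same side of $R$ as $g$. If $g>R$, they cannot interact at time $T$. If $g<R$, they interact when selected during $[s_1,s_2)$, which gives $T<s_2$. Both are contradictions, so $g=R$.

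Under (D1) this is impossible, and the claim follows. Under (D2), the classes $A,B$ of $i,j$ satisfy the hypotheses of Lemma 13 at time $s$, with $H=K(h+s)+1$. Moreover, $T-s$ is the time defined in that lemma for free gossip started from $\tilde y(s)$. Condition on $\tilde y(s)$, and sum over the at most $4^n$ pairs $(A,B)$ that satisfy those hypotheses. This shows that the remaining event with $s+2H^7<T<\infty$ has probability at most $C/H$, and the claim follows.

*Step 3: arbitrary states.* By Lemmas 8 and 12, outside a negligible event one of the three types is reached within $Ch$ steps. The state reached has height $(C+1)h$. The strong Markov property and Steps 1 and 2 give a budget $F$ such that, from every state of height $h\ge h_0$,
$$\mathbb P\big(\sigma>F(h)\text{ and no boundary jump occurs before time }F(h)\big)\le C\eta(h).\tag{3}$$

Set $t_0=0$ and $t_{j+1}=t_j+F(h+t_j)$. By Lemma 10, one of the intervals $[t_j,t_{j+1})$ with $0\le j\le J$ contains no boundary jump. Applying (3) at the deterministic times $t_j$ gives
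$$\mathbb P(\sigma>t_{J+1})\le(J+1)C\eta(h).$$
Since $J$ depends only on $n,\mu,r$, the time $t_{J+1}$ is bounded by a budget. $\square$

### 3.5 Final proofs

**Proof of Theorem 3.** Choose a positive integer $Q$ such that $Q\mu$, all $Qr_i$ and all $Qx_i$ are algebraic integers. Let $\Delta$ be one of the numbers in (D2). Then $n!\,Q^{h+1}\Delta$ is an algebraic integer in the number field generated by the data. All its conjugates have modulus at most $C^h$, since only finitely many conjugate matrices occur in the products.

If $\Delta\ne0$, the product of these conjugates is a nonzero integer. Hence $|\Delta|\ge e^{-Kh}$ for some $K$ independent of $h\ge1$. So (D2) holds, and Lemma 14 and (2) give the theorem with $\alpha=1/m$. $\square$

**Proof of Theorem 4.** As functions of $x$, the elements of $\mathcal D_h$ are given by at most $Ce^{K_0h}$ affine forms $\langle a,x\rangle-r_i$, where $K_0=\log|\mathcal M|$. Let $\delta\le r_{\min}/2$. Such a form can have modulus less than $\delta$ at a point of $[0,1]^n$ only if $\|a\|\ge r_{\min}/(2\sqrt n)$. The set of such points is therefore covered by $C\delta^{1-n}$ balls of radius $\delta$.

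Let $\mathcal E_K$ be the set of $x$ for which, for infinitely many $h$, some element of $\mathcal D_h$ has modulus less than $e^{-Kh}$. If $d>n-1+K_0/K$, then
$$\sum_h e^{K_0h}e^{-Kh(d-n+1)}<\infty .$$
So $\mathcal E_K$ has Hausdorff dimension at most $n-1+K_0/K$, and $\mathcal E=\bigcap_{K\ge1}\mathcal E_K$ has dimension at most $n-1$. Every $x\notin\mathcal E$ satisfies (D1) for some $K,h_0$. Lemma 14 and (2) finish the proof. $\square$

For the examples we use a standard consequence of the reflection principle. Consider a random walk with steps $+1$ and $-1$ of probability $p$ each, and $0$ otherwise. The time $\tau_m$ it needs to rise by $m\ge1$ is a.s. finite, and for $t\ge1$,
$$c\min\{1,m/\sqrt t\}\le\mathbb P(\tau_m>t)\le Cm/\sqrt t.\tag{4}$$

**Proof of Theorem 1 and Corollary 6.** Let $T$ be the time of the first interaction between $\{1,2\}$ and $\{3,4\}$. Let $N_{12}(t)$ and $N_{34}(t)$ count the selections of these two pairs. Up to time $T$,
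$$x(t)=\left(\tfrac14-u,\ \tfrac14+u,\ \tfrac34-v,\ \tfrac34+v\right),\qquad u=2wq^{N_{12}(t)},\quad v=wq^{N_{34}(t)} .$$
The only possible interaction between the pairs is a move of agent 1 toward agent 3. It is available exactly when $u\le v$, that is, when the walk $N_{12}-N_{34}$ is at or above a fixed positive level.

Let $s_1<s_2<\cdots$ be the times at which the walk is at or above that level, and put $s_0=0$. Then $T$ is the first $s_j$, $j\ge1$, at which $\{1,3\}$ is selected. Hence $T<\infty$ a.s., and (4) gives $\mathbb P(T>t)\ge ct^{-1/2}$.

The step at time $T$ is a boundary jump, and here $\varepsilon=\mu/32$. By Lemma 10, $\|x(t)-x^*\|\ge\mu/64$ for all $t\le T$. This proves the lower bound and Corollary 6. The same argument applies to the nearby states of Remark 7.

For the upper bound, note that if $T>t$, then for some $j\ge1$ we have $T\ge s_{j-1}$ and $s_j-s_{j-1}>t/(2j^2)$. By (4),
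$$\mathbb P(T>t)\le\sum_{j\ge1}(1-p)^{j-2}\,Cj\,t^{-1/2}\le Ct^{-1/2}.$$

Let $I=[\frac14-2w,\frac34+w]$ and $\theta=\mu/4$. At time $T+1$, only agent 2 is closer than $\theta$ to the left end of $I$, and only agents 3 and 4 are closer than $\theta$ to the right end. By Lemma 10, from then on the sum of $(\theta-\text{distance to the end})_+$ over all agents is at most $\theta$ for the left end and at most $2\theta$ for the right end. So at any later time, at most one agent is within $\theta/4$ of the left end and at most two are within $\theta/4$ of the right end.

Some agent is therefore farther than $\theta/4$ from both ends. Thus every gap is smaller than $\frac12+3w-\frac{\mu}{16}<\frac12-\varepsilon$, and no split or stalled state can occur after time $T$. By Lemmas 8 and 12, the time from $T$ to a tight state has a uniform exponential tail. Hence $\mathbb P(\sigma>t)\le Ct^{-1/2}$, and (2) applies. $\square$

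**Proof of Theorem 5.** Let $d_0=q/1000$ and
$$r=\left(\tfrac14,\ \tfrac1{20},\ \tfrac{d_0}{\sqrt\lambda},\ \tfrac1{10}-\tfrac{d_0}2,\ \tfrac{qd_0}4\right),\qquad x^\circ=(0.04+\mu d_0,\ 0.06+\mu d_0,\ 0.3,\ 0.35,\ 0.4).$$
Any further agents get opinion $0.9$ and bound $1/20$, and never interact with these five. Define
$$d(x)=\frac1\mu\left(\frac{x_1+x_2}2+\frac14-x_3\right),$$
so that $d(x^\circ)=d_0$. Choose an open interval $\Lambda\subset(\lambda r_3,r_3)$ containing $d_0$, and a small open ball $U$ around $x^\circ$, such that $d(U)\subset\Lambda$ and
$$x_5-x_3-\lambda d<r_4<x_5-x_3-\mu d-r_5\qquad(x\in U,\ d\in\Lambda).\tag{5}$$
This is possible because $\mu+q/4<1/2<\lambda$.

*Step 1: by moving alone, agent 4 can reach a dense set of distances $d\in\Lambda$ from agent 3.* Rescale so that agents 3 and 5 are at $0$ and $1$. Moves of agent 4 toward them are the maps $f_0(\xi)=\lambda\xi$ and $f_1(\xi)=\lambda\xi+\mu$. The interval $Y=[q/4,1-q/4]$ is contained in $f_0(Y)\cup f_1(Y)$. So for every $N$, each point of $Y$ is the end of an orbit of length $N$ inside $Y$.

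Apply the same maps to the actual position of agent 4, which lies in $[1/3,2/3]$. After $s$ steps it is within $\lambda^s$ of that orbit, and at least $\lambda^s/3$ from $\{0,1\}$. Its distance from $\{0,1\}$ is thus at least
$$\max\{q/4-\lambda^s,\ \lambda^s/3\}\ge q/16 .$$
For small $U$, at such positions agent 4 sees agents 3 and 5 and is seen by neither, with strict inequalities. So these moves are realized by a control, and the reachable positions are dense in $Y\supset[\lambda/2,1/2]$. Further selections of $\{3,4\}$ multiply the distance by $\lambda$ as long as it exceeds $r_3$. This proves the assertion.

*Step 2: a nearly critical gap.* From distance $d\in\Lambda$, select $\{3,4\}$ once. Agents 3 and 4 move to $x_3+\mu d$ and $x_3+\lambda d$. By (5), agent 4 still sees agent 5. Select $\{4,5\}$ a fixed number $m$ of times, where $\lambda^m\le r_5$. Both agents now lie in $[x_5-r_5,x_5]$, so by (5) they no longer interact with agent 3. Let $L$ be the length of the whole control.

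Agent 3 is now alone, at distance $\frac14+\Delta$ from the mean of $\{1,2\}$, where $\Delta=\mu(d-d(x))$. It stays there until it interacts with agent 1. Until then, after $s$ further steps agent 1 lies at least $q^s/200$ below the mean of $\{1,2\}$. Suppose that
$$-q^t/200<\Delta<0.\tag{6}$$
Then agent 1 does not see agent 3 during the next $t$ steps. Since it approaches the mean, it a.s. sees agent 3 eventually and then moves toward it, which is a boundary jump. By Lemma 10, $\mathrm{Err}_x(t)\ge p^L\varepsilon^2/n$.

*Step 3: the Baire argument.* Fix $N\ge1$, a nonempty open set $U'\subseteq U$, and $x\in U'$. By Step 1, choose a control for which $|\Delta|$ is as small as we wish. Then choose $t\ge N$ such that $N\varphi(t)<p^L\varepsilon^2/n$.

The distance $d$ does not depend on $x_1$ or $x_2$. A small common translation of $x_1$ and $x_2$ therefore gives a point of $U'$ that satisfies (6). The same control works, and (6) holds, on a neighborhood of that point. Hence
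$$\{x\in U:\ \mathrm{Err}_x(t)>N\varphi(t)\text{ for some }t\ge N\}$$
contains a dense open subset of $U$. Intersecting over $N$ proves the theorem. $\square$

Theorem 2 is proved in Appendix B.

## 4 Conclusions

The value $\mu=1/2$ is the exact threshold for exponential mean-square convergence to hold in every heterogeneous DW system from every initial state. Below it, almost every initial state still has an exponential rate, and algebraic data always have at least a polynomial rate. However, power laws with arbitrarily small exponents occur for rational data, and general real data admit no rate at all.

Several questions remain. The exponent that we obtain in Theorem 3 depends on $\mu$ and $r$, and we do not know whether it can be bounded below in terms of $n$ alone. We also do not know whether five agents are necessary in Theorem 5. Finally, Lemmas 10 and 12 use the order of the real line, so our upper bounds do not cover vector opinions.

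## References

Y. Benoist and J.-F. Quint. Central limit theorem for linear groups. *Annals of Probability*, 44(2):1308–1340, 2016.

S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. *IEEE Transactions on Information Theory*, 52(6):2508–2530, 2006.

B. Chazelle. The convergence of bird flocking. *Journal of the ACM*, 61(4), 2014.

G. Chen. Small noise may diversify collective motion in Vicsek model. *IEEE Transactions on Automatic Control*, 62(2):636–651, 2017.

G. Chen, W. Su, W. Mei, and F. Bullo. Convergence properties of the heterogeneous Deffuant-Weisbuch model. *Automatica*, 114:108825, 2020. arXiv:1901.02092.

G. Chen, W. Su, W. Mei, and F. Bullo. Convergence of the heterogeneous Deffuant-Weisbuch model: A complete proof and some extensions. arXiv:2409.01593, 2024.

G. Deffuant, D. Neau, F. Amblard, and G. Weisbuch. Mixing beliefs among interacting agents. *Advances in Complex Systems*, 3:87–98, 2000.

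M. H. DeGroot. Reaching a consensus. *Journal of the American Statistical Association*, 69(345):118–121, 1974.

S. R. Etesami and B. Touri. Heterogeneous Hegselmann-Krause dynamics need not converge. arXiv:2610.20783, 2026.

J. Gómez-Serrano, C. Graham, and J.-Y. Le Boudec. The bounded confidence model of opinion dynamics. *Mathematical Models and Methods in Applied Sciences*, 22(2), 2012.

P. Hegarty, D. Ognissanti, and E. Wedin. Non-freezing of the proximity digraph and non-pseudostable convergence in heterogeneous Hegselmann–Krause models: Counterexamples to conjectures and results of Mirtabatabaei and Bullo. arXiv:2610.03229, 2026.

R. Hegselmann and U. Krause. Opinion dynamics and bounded confidence models, analysis, and simulation. *Journal of Artificial Societies and Social Simulation*, 5(3), 2002.

J. Lorenz. A stabilization theorem for dynamics of continuous opinions. *Physica A*, 355(1):217–223, 2005.

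J. Lorenz. Heterogeneous bounds of confidence: Meet, discuss and find consensus! *Complexity*, 15(4):43–52, 2010.

R. Parasnis, M. Franceschetti, and B. Touri. On the convergence properties of social Hegselmann-Krause dynamics. arXiv:1909.03485, 2019.

A. V. Proskurnikov and R. Tempo. A tutorial on modeling and analysis of dynamic social networks. Part II. *Annual Reviews in Control*, 45:166–190, 2018.

G. Weisbuch, G. Deffuant, F. Amblard, and J.-P. Nadal. Meet, discuss, and segregate! *Complexity*, 7(3):55–63, 2002.

## Appendix A. The proof of Lemma 13

Let $u$ and $v$ be the deviation vectors of $A$ and $B$. The distance between $i\in A$ and $j\in B$ is $R+v_j-u_i$. Call a state *live* if $v_j\le u_i$ for some such pair that contains a top agent. Call a top agent *trapped* if its set has exactly two members and it lies strictly on the side of their mean that faces away from the other set. Since $q>0$, being trapped does not change with time.

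*Case I: some top agent is not trapped.* By symmetry, let it be $i\in A$. We show that a bounded control achieves $u_i\ge0$. This makes the state live, because $\min v\le0$. There is nothing to do if $|A|\le2$, if $u=0$, or if $u_i>0$.

Let $|A|\ge3$, $u\ne0$ and $u_i\le0$. Put $w_0=u_i$, and let $w_1\le\dots\le w_l$ be the other entries of $u$ that are at least $u_i$. Averaging $i$ exactly with these agents, in this order, would give it the value
$$\sum_{j=0}^l\pi_jw_j,\qquad \pi_0=2^{-l},\quad \pi_j=2^{j-1-l}\quad(j\ge1).$$
The weights are nondecreasing. By Chebyshev's sum inequality, this value is at least the mean of $w_0,\dots,w_l$. If $l<|A|-1$, that mean is positive, because the omitted entries are negative. If $l=|A|-1$, the mean is zero and the inequality is strict, because $\pi_l>\pi_0$ and $w_l>w_0$.

Repeated selection of a pair approximates exact averaging, so some finite control achieves $u_i>0$. By linearity and compactness of the unit sphere, its length can be bounded independently of $u$. Lemma 8 now gives $T$ a uniform exponential tail.

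*Case II: all top agents are trapped, and each set contains one.* Then $u=(-a,a)$ and $v=(-b,b)$ with $a,b>0$. The top agent of $A$ sees the nearer member of $B$ if $a\le b$. The top agent of $B$ sees the nearer member of $A$ if $b\le a$. So every state is live, and $T$ again has a uniform exponential tail.

*Case III: there is exactly one top agent, and it is trapped.* By symmetry, let it be $i\in A$. Then $u_i<0$, and each selection of $A$ multiplies $u_i$ by $q$. If $v=0$, then $T=\infty$, so assume $v\ne0$. We use the following result.

> **Fact** (Benoist and Quint, 2016, Section 4.3; see their equation (1.6)). Let $M$ be a random invertible linear map of a Euclidean space, taking finitely many values. Suppose that the semigroup generated by these values preserves no finite union of nonzero proper subspaces, and contains a map with a simple eigenvalue of strictly largest modulus. Then there are a constant $\gamma_0$ and a continuous function $\psi$ on the projective space such that, for all $v\ne0$,
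> $$\mathbb E\big[\log\|Mv\|+\psi(Mv)\big]=\log\|v\|+\psi(v)+\gamma_0 .$$

We apply it to one step of free gossip on the zero-sum vectors in $\mathbb R^B$. If $|B|=2$, the identity holds with $\psi=0$. In general, selecting $\{j,l\}\subseteq B$ acts by $M_{jl}=I-2\mu P_{jl}$, where $P_{jl}$ is the orthogonal projection onto the line spanned by $e_j-e_l$. These maps are invertible.

Suppose that a finite union of nonzero subspaces is invariant, and let $W$ be a maximal member. Some power $M_{jl}^N=I-(1-q^N)P_{jl}$ preserves $W$, so every $P_{jl}$ does. Then $W$ contains one vector $e_j-e_l$, and hence all of them. So $W$ is not proper.

Next, number the members of $B$ and use the coordinates $v_{j+1}-v_j$. The map $M_{j,j+1}$ multiplies the $j$-th coordinate by $q$ and adds $\mu$ times its old value to each neighboring coordinate. The product of these maps over $j$ is nonnegative, with positive entries on the three central diagonals. By the Perron–Frobenius theorem it has a simple dominant eigenvalue. So the Fact applies.

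Add a constant to $\psi$ so that $\psi\ge0$, and set
$$Z(t)=\log\|v(t)\|+\psi(v(t))-\log|u_i(t)|,\qquad\gamma=\gamma_0+p\log(1/q).$$
Then $Z(0)\ge-H$, and $Z(t)-\gamma t$ is a martingale with bounded increments. Its conditional variances are bounded below, because selecting $A$ raises $Z$ by $\log(1/q)$, while selecting a pair with one member in each set leaves $Z$ unchanged.

Let $\tau$ be the first time at which $Z\ge0$. We claim that if $Z(0)\ge-H'$ with $H'\ge1$, then
$$\mathbb P(L<\tau<\infty)\le CH'L^{-1/3}\qquad(L\ge1).\tag{7}$$
We may assume that $-L^{1/3}<Z(0)<0$. If $\gamma<0$, Azuma's inequality gives $\mathbb P(Z(t)\ge0)\le e^{-ct}$, and we sum over $t>L$. If $\gamma\ge0$, stop the martingale $Z(t)-\gamma t\le Z(t)$ when it leaves $(-L^{1/3},0)$. By the variance bound and optional stopping, the exit time has mean at most $CL^{2/3}$, and the exit is at the lower end with probability at most $(H'+C)L^{-1/3}$. Markov's inequality gives (7).

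A live state has $\|v\|\ge|u_i|$, and so $Z\ge0$. Conversely, if $Z\ge0$, then
$$|u_i|\le e^{\max\psi}\|v\|\le2ne^{\max\psi}\,|\min v|,$$
and boundedly many selections of $A$ make the state live. Hence the number of times $t\le T$ with $Z(t)\ge0$ exceeds $H$ with probability at most $Ce^{-cH}$. If $T$ is finite, it is one of these times.

Apply (7) with $L=H^6$. The first time with $Z\ge0$ is finite and larger than $H^6$ with probability at most $C/H$. One step after any such time we have $Z\ge-C$. So each of the next $\lfloor H\rfloor$ gaps between such times is finite and larger than $H^6+1$ with probability at most $C/H^2$. Outside events of total probability $C/H$, a finite $T$ is therefore at most $H(H^6+1)\le2H^7$. $\square$

## Appendix B. The proof of Theorem 2

We nest $k$ copies of the two-pair configuration of Theorem 1, called levels. The end of the wait at one level starts the wait at the next. By then one pair of the next level has already been contracting for a long time, so its random walk starts far from its target. This squares the waiting time.

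*Step 1: the data.* Let $R_1=1/8$, $z_1=0$, and
$$R_{j+1}=\frac{\mu R_j}{20},\qquad\zeta_j=\Big(1+\frac\mu2\Big)R_j,\qquad z_{j+1}=z_j+(-1)^{j-1}\zeta_j .$$
The *level-$j$ coordinate* of an opinion $y$ is $(-1)^{j-1}(y-z_j)$. Let $I_j$ be the set where this coordinate lies in $[0,3R_j]$. In level-$j$ coordinates, $I_{j+1}=[\zeta_j-3R_{j+1},\zeta_j]\subset I_j$.

Put $\rho=\mu^2R_k/100$ and $\theta=\mu^2/\lambda^2<1$, and fix an integer $N$ with $q^N<\theta$. Let $w_1=\rho/4$. Given $w_j$, let $\ell_j$ be the first term not exceeding $\rho$ in the sequence
$$\lambda^m\big((\lambda^2+\mu/2)R_j-w_j\big),\qquad m=0,1,\dots,$$
and put $w_{j+1}=\mu\ell_j/2$. Finally, put $v_j=q^Nw_j/\theta$. Then $0<v_j<w_j\le\rho/4$. Level $j$, for $1\le j\le k$, has six agents.

| Agent | Confidence bound | Initial level-$j$ coordinate |
|---|---|---|
| $a_j$ | $R_j$ | $0$ |
| $b_j$ | $\rho$ | $2w_1$ if $j=1$, and $0$ otherwise |
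| $c_j$ | $\rho$ | $R_j+w_j-v_j$ |
| $c_j'$ | $\rho$ | $R_j+w_j+v_j$ |
| $d_j$ | $2\rho/\mu$ | $\zeta_j+R_j-\rho$ |
| $d_j'$ | $\rho$ | $\zeta_j+3R_j/2$ |

Any further agents get opinion $1$ and bound $\rho$, and play no role. All the data lie in $\mathbb Q(\mu)$.

*Step 2: phases.* We say that *phase $j$* starts when the state has the following form.

- The agents $a_j,b_j$ have coordinates $0,2w_j$.
- For $l>j$, the agents $a_l,b_l$ have not moved. For $l\ge j$, the agents $d_l,d_l'$ have not moved.
- For $l<j$, the agents $a_l,d_l,d_l'$ have level-$l$ coordinates in $(\zeta_l+R_l,3R_l]$, and $b_l$ has level-$l$ coordinate in $[0,\rho]$.
- For every $l$, the agents $c_l,c_l'$ have moved only by interacting with each other.

Phase 1 starts at time $0$. In such a state, for every $l<k$, the agent $a_l$ is more than $R_l$ from $I_{l+1}$. The other agents of level $l$ are more than $R_{l+1}$ from $I_{l+1}$; the closest is $c_l'$, at distance at least $7R_{l+1}-\rho$. So different levels do not see one another. For $l>j$, the agent $a_l$ does not see $c_l$, since $v_l<w_l$.

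It follows that, until $a_j$ moves toward $c_j$, the only moves are those inside $\{a_j,b_j\}$, inside the pairs $\{c_l,c_l'\}$, and inside the triples $\{a_l,d_l,d_l'\}$ with $l<j$. These moves preserve the separations just listed.

During phase $j$, the coordinates of $a_j,b_j,c_j,c_j'$, minus $w_j$, are
$$-u,\quad u,\quad R_j-v,\quad R_j+v,\qquad\text{where }u/v=\theta q^{S-N}.$$
Here $S$ is the number of selections of $\{a_j,b_j\}$ since the start of the phase, minus the number of selections of $\{c_j,c_j'\}$ since time $0$. So $a_j$ sees $c_j$ exactly when $S\ge N_0$, where $N_0$ is the least integer with $\theta q^{N_0-N}\le1$. We have $1\le N_0\le N$. Let $T_j$ be the time, counted from the start of the phase, at which $S$ first equals $N_0$.

*Step 3: passing to the next phase.* For $j<k$, the following control, applied when $S=N_0$, starts phase $j+1$.

1. Select $\{a_j,b_j\}$ exactly $N-N_0$ times, so that $u=\theta v$.

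2. Select $\{a_j,c_j\}$ and then $\{a_j,c_j'\}$. Both distances lie in $(\rho,R_j]$, so only $a_j$ moves. Its coordinate becomes
$$w_j-\lambda^2u+\lambda\mu(R_j-v)+\mu(R_j+v)=w_j+(1-\lambda^2)R_j+(\mu^2v-\lambda^2u).$$
The last bracket vanishes by the choice of $\theta$. Thus the position of $a_j$ no longer depends on the random history.

3. The agent $a_j$ is now at distance $(\lambda^2+\mu/2)R_j-w_j\le R_j$ from $b_{j+1}$. Let it visit $b_{j+1}$. This moves $b_{j+1}$ to the level-$(j+1)$ coordinate $\mu\ell_j=2w_{j+1}$. It leaves $a_j$ with level-$j$ coordinate in $(\zeta_j-\rho,\zeta_j)$, where it sees $d_j$.

4. Select $\{a_j,d_j\}$ until the coordinate of $a_j$ is at least $\zeta_j+R_j/2$. Then select $\{a_j,d_j'\}$ until it is at least $\zeta_j+5R_j/4$. Each of these steps starts at a distance in $[R_j/4,R_j]$, so only $a_j$ moves.

5. Let $a_j$ visit $d_j$. This raises the coordinate of $d_j$ by at least $\mu\lambda\cdot2\rho/\mu>\rho$. Now $a_j,d_j,d_j'$ all have coordinates larger than $\zeta_j+R_j$.

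Because of the cancellation in item 2, this is one fixed control. It is therefore followed with probability at least $c$.

*Step 4: the probability of a long delay.* Let $t$ be large and set $t_j=t^{2^{j-k}}$, so that $t_{j+1}=t_j^2$ and $t_k=t$. Consider the event that, successively for $j=1,\dots,k$:

- $T_j>t_j$;
- if $j<k$, the pair $\{c_{j+1},c_{j+1}'\}$ is selected at least $pt_j/2$ times in the first $\lceil t_j\rceil$ steps of phase $j$;
- if $j<k$, the control of Step 3 is followed as soon as $S=N_0$.

By (4), the first requirement has probability at least $ct_1^{-1/2}$ for $j=1$. For $j\ge2$, the earlier requirements make the walk start at least $pt_{j-1}/2=p\sqrt{t_j}/2$ below its target. The first requirement then has conditional probability at least $c$. The second requirement fails with probability at most $e^{-ct_j}$, by the Chernoff bound. For large $t$ the whole event therefore has probability at least
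$$c\,t_1^{-1/2}=c\,t^{-1/2^k}.$$

On this event, $a_k$ does not move toward $c_k$ before time $t$. By recurrence of the walk, it a.s. does so later. In level-$k$ coordinates, this move is a left jump of the six agents of level $k$.

The only outside influence on these six agents is the single displacement of $b_k$ toward larger coordinates, which occurs if $k\ge2$. It neither lowers their minimum nor increases any $\Phi_z$. So the proof of part 3 of Lemma 10 applies to them, and gives $\|x(t)-x^*\|\ge\varepsilon/\sqrt n$ on the event. Hence $\mathrm{Err}_x(t)\ge c\,t^{-1/2^k}$. $\square$
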